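# A Direct Proof of the Delay Optimality of Maximum Weighted Matching in Multi-Server Queueing Systems with Random Connectivities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ parallel queues that share $K$ servers in slotted time. In every slot, a matching is chosen among the queue–server pairs that happen to be connected. Halabian, Lambadaris, Viniotis and Lung proved that, under i.i.d. Bernoulli arrivals and connectivities, every Maximum Weighted Matching (MWM) policy stochastically minimizes a large class of queue length costs. We give a short, self-contained proof of their theorem. An MWM policy is run beside an arbitrary policy, and the $i$th longest queues of the two systems receive the same random inputs. One augmenting path and one chain of inequalities show that the MWM state remains weakly majorized by the other state. The argument also covers service failures, Binomial arrivals and a class of dependent, permutation invariant inputs.

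## I. Introduction

A wireless scheduler must divide channels or relays among users whose links come and go at random. Rules that keep the queues stable whenever possible are known in great generality. Rules that minimize delay are known mainly for symmetric systems, and even there the proofs tend to be long.

This paper concerns the symmetric multi-queue, multi-server system in which a queue may use at most one server per slot. The main theorem of Halabian, Lambadaris, Viniotis and Lung [1, Theorem 2] states that every MWM policy is delay-optimal for this system. We prove that theorem by a single induction on time.

### A. Related Work and Our Contributions

For one server, Tassiulas and Ephremides [2] showed that serving the longest connected queue is delay-optimal under symmetric Bernoulli inputs. Ganti, Modiano and Tsitsiklis [3] treated a bank of servers that connect to a queue all together. Systems in which one queue may use several servers were studied in [4], [5]. For the model considered here, throughput optimality of MWM was shown in [6].

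The only earlier proof of delay optimality that we know is the one in [1], which is also outlined in [7]. It works by policy improvement. An analysis of negative cycles shows that a matching of less than maximum weight admits a "balancing server reallocation". A coupling with many cases carries the benefit of one reallocation through all later slots. Iterating and passing to a limit gives some MWM policy that dominates the given policy. A second cycle analysis, coupling and limit then show that all MWM policies perform equally.

Our tools come from other parts of the literature. Coupling queues of equal rank and propagating weak majorization is a standard method for routing problems; see [8] and the S-coupling of [9, Section 3]. Majorization has also been used for delay optimality in multiaccess channels with polymatroid rate regions [10]. Our Lemma 1 is the greedy property of matroids [11] in the case of matchings, proved with Berge's augmenting paths [12]. Lemma 2 is a many-packet form of a one-packet comparison due to Fulkerson and Ryser; see [13, Section 5.D] and [9, Proposition 3.1]. Lemma 3 is Muirhead's transfer argument [13, Section 5.D]. All three are proved in full below.

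Our contribution is the simplification obtained by combining these tools. First, we compare MWM with an arbitrary matching applied to a *different* state, so no intermediate policies, limits or separate treatment of ties are needed. Second, one inequality handles both services and arrivals, without a case analysis. Third, the extensions in [1] follow from small changes to the same coupling. One of them needs an additional hypothesis, as we show by an example.

Sections II and III describe the model and the policy. Section IV proves the theorem and its extensions, and Section V concludes. The appendices prove the three lemmas.

## II. Model Description

There are $N$ queues with unlimited buffers and $K$ identical servers. In slot $t=1,2,\dots$, the variable $C_{n,k}(t)\in\{0,1\}$ indicates whether queue $n$ is connected to server $k$. At the end of the slot, $A_n(t)$ packets join queue $n$. The $C_{n,k}(t)$ are Bernoulli($p$) and the $A_n(t)$ are Bernoulli($\lambda$). These variables and the initial state are mutually independent. We write $\boldsymbol X(t)\in\mathbb Z_+^N$ for the queue lengths at the end of slot $t$.

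### A. Server Assignment Policy

In slot $t$ a policy selects a matching, that is, a $0$–$1$ matrix $\boldsymbol M(t)$ with at most one $1$ in each row and each column. Policies are causal: the choice may depend on the whole past, on $\boldsymbol C(t)$, and on independent randomization. The *service vector* $\boldsymbol S(t)\in\{0,1\}^N$ of the matching is given by $S_n(t)=\sum_k C_{n,k}(t)M_{n,k}(t)$, and

$$\boldsymbol X(t)=\big(\boldsymbol X(t-1)-\boldsymbol S(t)\big)^+ +\boldsymbol A(t), \tag{1}$$

where the positive part is taken entrywise.

## III. Maximum Weighted Matching (MWM) Server Assignment Policy

When the queue lengths are $\boldsymbol x$, the *weight* of a matching with service vector $\boldsymbol s$ is $\sum_n x_ns_n$.

**Definition 1.** An *MWM policy* is a policy that, in every slot $t$, selects a matching of maximum weight for the queue lengths $\boldsymbol X(t-1)$ and the connectivities $\boldsymbol C(t)$. Ties may be broken by any causal rule.

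## IV. Delay Optimality of MWM Policy

### A. Outline of the Proof

We maintain one invariant: for every $j$, the $j$ longest queues hold no more packets under MWM than under the competing policy. Lemmas 1 and 2 show that services and arrivals preserve it when queues of equal rank receive equal inputs. Lemma 3 shows that it implies the order used in [1] to define the cost functions.

### B. Queue Length Balancing and Maximum Weighted Matching

A vector is *sorted* if its entries are non-increasing. For any vector $\boldsymbol v$, put $v[j]=v_1+\dots+v_j$, with $v[0]=0$. Let $T_j(\boldsymbol v)$ be the sum of its $j$ largest entries. Thus $T_j(\boldsymbol v)=v[j]$ when $\boldsymbol v$ is sorted.

**Definition 2.** We write $\boldsymbol x\prec_w\boldsymbol y$ (*weak majorization*) if $T_j(\boldsymbol x)\le T_j(\boldsymbol y)$ for $j=1,\dots,N$.

Given a sorted $\boldsymbol x\in\mathbb Z_+^N$ and $r\in\mathbb Z_+$, let $\ell_r$ be the number of entries of $\boldsymbol x$ that exceed $r$. The queues longer than $r$ are then $1,\dots,\ell_r$. The first lemma says that MWM serves as many of them as possible, for every $r$ at once.

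**Lemma 1.** *Fix a connectivity matrix and a sorted $\boldsymbol x\in\mathbb Z_+^N$. Let $\boldsymbol d$ be the service vector of a matching of maximum weight for $\boldsymbol x$, and let $\boldsymbol e$ be the service vector of any matching. Then*

$$d[\ell_r]\ge e[\ell_r]\qquad\text{for all } r\in\mathbb Z_+. \tag{2}$$

The second lemma says that this is enough to preserve the invariant.

**Lemma 2.** *Let $\boldsymbol x,\boldsymbol y\in\mathbb Z_+^N$ be sorted, with $\boldsymbol x\prec_w\boldsymbol y$. If $\boldsymbol d,\boldsymbol e\in\{0,1\}^N$ satisfy (2), then $(\boldsymbol x-\boldsymbol d)^+\prec_w(\boldsymbol y-\boldsymbol e)^+$.*

Both lemmas are proved in Appendix I. Arrivals are a special case of Lemma 2. Applying it to $\boldsymbol x+\boldsymbol 1$ and $\boldsymbol y+\boldsymbol 1$ with $\boldsymbol d=\boldsymbol e=\boldsymbol 1-\boldsymbol a$, where $\boldsymbol 1=(1,\dots,1)$, gives the following.

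**Corollary 1.** *If $\boldsymbol x,\boldsymbol y\in\mathbb Z_+^N$ are sorted and $\boldsymbol x\prec_w\boldsymbol y$, then $\boldsymbol x+\boldsymbol a\prec_w\boldsymbol y+\boldsymbol a$ for every $\boldsymbol a\in\{0,1\}^N$.*

### C. Background on Stochastic Ordering and Dynamic Coupling

For real random variables, $U\le_{st}V$ means that $\Pr(U>u)\le\Pr(V>u)$ for all $u$. A *coupling* of two processes is a construction of both on one probability space in which each has its own law. If $U\le V$ in some coupling, then $U\le_{st}V$.

### D. Delay Optimality of MWM

We use the order and the cost functions of [1].

**Definition 3.** For $\boldsymbol x,\boldsymbol y\in\mathbb Z_+^N$, write $\boldsymbol x\preceq_p\boldsymbol y$ if $\boldsymbol x$ can be reached from $\boldsymbol y$ by finitely many moves of the following kinds:

- **D1:** decrease some entries;
- **D2:** swap two entries;
- **D3:** move one unit from an entry to another entry that is smaller by at least two.

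Let $\mathcal F$ be the class of functions $f:\mathbb Z_+^N\to\mathbb R$ such that $f(\boldsymbol x)\le f(\boldsymbol y)$ whenever $\boldsymbol x\preceq_p\boldsymbol y$. It contains the total occupancy $\sum_n x_n$.

**Lemma 3.** *If $\boldsymbol x,\boldsymbol y\in\mathbb Z_+^N$ and $\boldsymbol x\prec_w\boldsymbol y$, then $\boldsymbol x\preceq_p\boldsymbol y$.*

The proof is in Appendix II. We can now prove the main theorem of [1].

**Theorem 1.** *Let $\boldsymbol X$ and $\boldsymbol Y$ be the queue length processes under any MWM policy and any causal policy, respectively, with the same initial state. They can be coupled so that $\boldsymbol X(t)\preceq_p\boldsymbol Y(t)$ for all $t$. Hence*

$$f(\boldsymbol X(t))\le_{st}f(\boldsymbol Y(t))\qquad\text{for all } f\in\mathcal F\text{ and all } t.$$

*Proof.* Start from $\boldsymbol X(0)=\boldsymbol Y(0)$. Suppose that both systems have been constructed through slot $t-1$, with $\boldsymbol X(t-1)\prec_w\boldsymbol Y(t-1)$. We construct slot $t$ in two steps.

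*Step 1: Services.* In each system, rank the queues from longest to shortest, breaking ties by index. Draw a fresh $N\times K$ matrix of i.i.d. Bernoulli($p$) variables. In each system, give its $i$th row to the queue of rank $i$ as that queue's connectivities. Each policy then selects its matching from its own history. Listed by rank, the two states are sorted and have the same connectivity matrix. By Lemma 1 the service vectors satisfy (2), so by Lemma 2 the relation $\prec_w$ holds after service.

*Step 2: Arrivals.* Rank the queues of each system again. Draw a fresh vector of $N$ i.i.d. Bernoulli($\lambda$) variables. In each system, add its $i$th entry to the queue of rank $i$. By Corollary 1, $\boldsymbol X(t)\prec_w\boldsymbol Y(t)$.

In both steps the rankings are fixed before the draw, and the law of the draw is invariant under permutations of the queues. Thus each input to either system has the prescribed law, conditionally on everything constructed before it. So the construction is a coupling of $\boldsymbol X$ and $\boldsymbol Y$. By induction $\boldsymbol X(t)\prec_w\boldsymbol Y(t)$ for all $t$, and Lemma 3 completes the proof. ∎

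If both policies are MWM policies, the invariant holds in both directions. The law of the sorted queue length process therefore does not depend on how MWM breaks ties, which recovers [1, Lemma 4].

### E. Extensions

#### 1) Imperfect Services

Suppose that $S_n(t)$ in (1) is replaced by $\sum_kC_{n,k}(t)M_{n,k}(t)Q_{n,k}(t)$. The success indicators $Q_{n,k}(t)$ are i.i.d. Bernoulli($q$), independent of the other inputs and the initial state, and unknown when $\boldsymbol M(t)$ is chosen.

**Corollary 2.** *Theorem 1 holds with imperfect services.*

*Proof.* In Step 1, once both matchings are chosen, draw fresh i.i.d. Bernoulli($q$) variables $B_1,\dots,B_N$. In each system, list the matched and connected pairs by the rank of their queues, and use $B_i$ as the success indicator of the $i$th pair. Draw the unused indicators independently. The pairs are fixed before the draw, so each system has the correct law.

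Let $\boldsymbol d,\boldsymbol e$ be the service vectors before failures, listed by rank. The numbers of successes among the first $\ell_r$ ranks are $B_1+\dots+B_{d[\ell_r]}$ and $B_1+\dots+B_{e[\ell_r]}$. Hence the vectors of successful services inherit (2), and Lemma 2 applies to them. ∎

#### 2) Extensions for Connectivity and Arrival Processes

Let each $\boldsymbol A(t)$ be a sum of a fixed number of $0$–$1$ vectors. List the connectivity matrices and these vectors in time order as $Z_1,Z_2,\dots$, and assume that this sequence is independent of the initial state. Let $\bar Z_i$ be $Z_i$ with the queue labels forgotten, that is, the multiset of its $N$ rows or entries. Consider the following condition.

**(P)** The conditional law of $Z_i$ given the past is invariant under permutations of the queues, and depends on the past only through $\bar Z_1,\dots,\bar Z_{i-1}$.

This allows i.i.d. Binomial arrivals, dependence among queues and among servers, and dependence over time.

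**Corollary 3.** *Theorem 1 and Corollary 2 hold under (P).*

*Proof.* Perform Step 2 once for each summand of $\boldsymbol A(t)$, ranking the queues again each time. The two systems always have the same $\bar Z_1,\dots,\bar Z_{i-1}$, so they require the same conditional law for $Z_i$. Draw from that law and distribute the result by rank. Permutation invariance gives each system the correct law, and the pathwise comparison is unchanged. ∎

In [1, Section IV-E] this extension is asserted for permutation invariant conditional laws that may depend on the entire history. Some restriction on that dependence, such as the one in (P), is necessary.

*Example.* Take $N=2$, $K=1$ and initial state $(1,2)$. Both queues are connected in slot 1, and neither is connected in slot 2. In each of these two slots, one packet arrives at an independently and uniformly chosen queue. Let $E$ be the event that both packets join queue 1. On $E$, exactly one queue, chosen independently and uniformly, is connected in each of slots 3 and 4. There are no other arrivals or connections. Every conditional law is permutation invariant.

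MWM must serve queue 2 in slot 1, and on $E$ it reaches $(3,1)$ after slot 2. A policy that serves queue 1 in slot 1 reaches $(2,2)$ instead. On $E$ that policy can always remove two more packets, whereas MWM fails to do so when queue 2 is connected twice. The total occupancy after slot 4 is therefore at most two with probability $1/4$ under that policy, and with probability only $3/16$ under MWM.

## V. Conclusions

The delay optimality of MWM follows from the fact that it serves as many queues as possible above every length threshold. When inputs are coupled by rank, this fact preserves weak majorization from one slot to the next. A single coupling thus compares any MWM policy with any causal policy, for all costs in $\mathcal F$ and at all times.

## Appendix I: Proofs of Lemma 1 and Lemma 2

### A. Proof of Lemma 1

Discard the disconnected pairs from both matchings; this changes neither service vectors nor weights. Let $M$ be the maximum weight matching. Let $G$ be the graph of connected pairs between the queues $1,\dots,\ell_r$ and the servers, and let $M_0$ be the part of $M$ in $G$.

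Suppose that $d[\ell_r]<e[\ell_r]$. Then $G$ has a matching larger than $M_0$. The symmetric difference of the two consists of alternating paths and cycles, and one of these is a path with more edges from the larger matching. Switching $M_0$ along this path gives a matching of $G$ that covers the vertices of $M_0$, one more queue, and one more server $k$.

Add the edges of $M\setminus M_0$, except the edge at $k$ if there is one. The result is a matching. Compared with $M$, it gains a queue of length greater than $r$ and loses at most one queue, of length at most $r$. This contradicts the maximality of the weight of $M$. ∎

### B. Proof of Lemma 2

Put $\boldsymbol x'=(\boldsymbol x-\boldsymbol d)^+$ and $\boldsymbol y'=(\boldsymbol y-\boldsymbol e)^+$. Fix $j$, let $r$ be the $j$th largest entry of $\boldsymbol y'$, and put $\ell=\ell_r$. For $n\le\ell$ we have $x_n\ge r+1$, so $x'_n=x_n-d_n\ge r$. For $n>\ell$ we have $x'_n\le x_n\le r$. Therefore

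$$
\begin{aligned}
T_j(\boldsymbol x')-jr\;\le\;\sum_{n=1}^N(x'_n-r)^+
&=x[\ell]-d[\ell]-\ell r\\
&\le y[\ell]-e[\ell]-\ell r\\
&\le\sum_{n=1}^N(y'_n-r)^+\;=\;T_j(\boldsymbol y')-jr.
\end{aligned}
$$

The second line uses $\boldsymbol x\prec_w\boldsymbol y$ and (2). The third uses $y_n-e_n\le y'_n$ and the choice of $r$. Thus $T_j(\boldsymbol x')\le T_j(\boldsymbol y')$. ∎

## Appendix II: Proof of Lemma 3

By D2 we may sort both vectors, so that $x[j]\le y[j]$ for all $j$. We modify $\boldsymbol y$ by moves D3 that preserve these inequalities; $\boldsymbol y$ need not stay sorted.

Suppose that $x_n>y_n$ for some $n$, and take the first such $n$. Since $x[n]\le y[n]$, there is $m<n$ with $y_m>x_m$. Then $y_m>x_m\ge x_n>y_n$, so D3 allows one unit to be moved from $y_m$ to $y_n$. This changes only the sums $y[j]$ with $m\le j<n$, lowering each by one. Each of them exceeded $x[j]$, because $y_i\ge x_i$ for all $i<n$ and $y_m>x_m$. So the inequalities persist, while $\sum_i|x_i-y_i|$ falls by two.

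After finitely many such moves we have $\boldsymbol x\le\boldsymbol y$ entrywise, and D1 finishes the proof. ∎
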